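# Violation One Is the Threshold for Parameterized Approximation Schemes in Fair Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Group Fair k-Center (GF-k-CEN) asks for a clustering in which the proportion of every color in every cluster lies between given bounds. Wu, Liang, Li and Feng recently gave an approximation scheme for it in doubling metrics that runs in time $(k/\varepsilon)^{O(k)}n^{O(1)}$ for any number of colors, at the price of a small additive violation of fairness. We determine exactly how much violation such a scheme needs. Violation 1 suffices. Under the Exponential Time Hypothesis (ETH), no constant violation $\lambda<1$ does: even in the Euclidean plane, no constant ratio below $\sqrt2$ is attainable in time $2^{2^{k^\gamma}}n^{O(1)}$, for some $\gamma=\gamma(\lambda)>0$. For $\lambda<1/2$ we exclude every Fixed-Parameter Tractable (FPT) running time. For $\lambda<1/4$, which includes exact fairness, we show that the time needed for a $\rho$-approximation is $n^{\Theta(k/\rho)}$, even on the line. In this range, no FPT algorithm has ratio $o(k)$.

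## 1 Introduction

The k-center problem asks for $k$ centers that minimize the largest distance from a point to its center. It has a polynomial-time 2-approximation [Gonzalez, 1985]. In doubling metrics, enumerating centers from a net gives an approximation scheme that is FPT in $k$.

Group fairness [Chierichetti *et al.*, 2017; Bercea *et al.*, 2019; Bera *et al.*, 2019] gives each point one of $m$ colors and bounds the proportion of each color in each cluster. For general bounds, the known algorithms are of two kinds. Those of the first kind round a linear program. They handle any number of colors, but may miss the bounds by a few points [Bercea *et al.*, 2019; Bera *et al.*, 2019]. Those of the second kind are exactly fair, but their running time is exponential in $m$ [Bandyapadhyay *et al.*, 2021; Dai *et al.*, 2022; Goyal and Jaiswal, 2023].

[Wu *et al.*, 2026] asked whether GF-k-CEN has an FPT approximation scheme in doubling metrics, and obtained one of each kind. Their scheme takes time $(k/\varepsilon)^{O(k)}n^{O(1)}$ with an additive violation, and FPT$(k,m)$ time without one. In their setting the centers can be enumerated, and the violation comes only from the last rounding step. One may therefore hope that a better rounding removes the violation, or at least reduces it to a fraction of a point.

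Known lower bounds do not rule this out. The factor-2 FPT hardness of [Goyal and Jaiswal, 2023] concerns general metrics and comes from the choice of centers. The NP-hardness of fair assignment [Bercea *et al.*, 2019] uses an unbounded number of centers. In the plane, the constant-factor lower bounds inherited from k-center exclude only time $2^{o(\sqrt k)}n^{O(1)}$ [Blank *et al.*, 2026].

### 1.1 Our Contributions

We show that the violation is necessary. The source of hardness is the arithmetic of the $k$ cluster sizes. A *$(\rho,\lambda)$-approximation* returns a solution that misses each fairness bound by at most $\lambda$ points and costs at most $\rho$ times the exactly fair optimum.

**Theorem 1.** *Assume ETH, and fix $0\le\lambda<1$ and $1\le\rho<\sqrt2$. There is $\gamma>0$ such that GF-k-CEN in the Euclidean plane has no $(\rho,\lambda)$-approximation with running time $2^{2^{k^\gamma}}n^{O(1)}$. If $\lambda<1/2$, it has none with running time $f(k)n^{o(\sqrt k)}$, for any $f$. Both statements hold even if all lower bounds on proportions are zero.*

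**Theorem 2.** *For every $0<\varepsilon<1$, GF-k-CEN in bounded doubling metrics has a $(1+\varepsilon,1)$-approximation with running time $(k/\varepsilon)^{O(k)}n^{O(1)}$.*

Theorem 1 is the main result, and Theorem 2 is a small refinement of [Wu *et al.*, 2026]. Together they show that, under ETH, a scheme with running time $2^{\mathrm{poly}(k,1/\varepsilon)}n^{O(1)}$ and constant violation $\lambda$ exists **if and only if $\lambda\ge1$**. For small violations, we determine the whole trade-off between time and ratio.

**Theorem 3.** *(i) For integers $1\le\rho\le k$, GF-k-CEN has a $(\rho,0)$-approximation with running time $n^{O(k/\rho)}$ in every metric space.*

*(ii) Assume ETH and fix $0\le\lambda<1/4$. There is $\mu>0$ such that, for all fixed positive integers $k,\rho$ with $k/\rho\ge1/\mu$, GF-k-CEN on the real line has no $(\rho,\lambda)$-approximation with running time $O(n^{\mu k/\rho})$. In particular, there is no $(o(k),\lambda)$-approximation in FPT$(k)$ time.*

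**Corollary 1.** *Assume ETH and fix $0\le\lambda<1/4$ and $0<\varepsilon<1$. Group fair k-median and k-means on the real line have no $(n^{1-\varepsilon},\lambda)$-approximation in FPT$(k)$ time.*

| Violation | Ratio | Time | Space | Reference |
|---|---|---|---|---|
| $0$ | $1+\varepsilon$ | FPT$(k,m)$ | Doubling | [Wu *et al.*, 2026] |
| below $2$ (see Section 2) | $1+\varepsilon$ | $(k/\varepsilon)^{O(k)}n^{O(1)}$ | Doubling | [Wu *et al.*, 2026] |
| $1$ | $1+\varepsilon$ | $(k/\varepsilon)^{O(k)}n^{O(1)}$ | Doubling | Theorem 2 |
| $\lambda<1$ | below $\sqrt2$ | not $2^{2^{k^\gamma}}n^{O(1)}$ | Plane | Theorem 1 |
| $\lambda<1/2$ | below $\sqrt2$ | not FPT$(k)$ | Plane | Theorem 1 |
| $\lambda<1/4$ | $\rho$ | $n^{\Theta(k/\rho)}$ | Line or general | Theorem 3 |

Table 1: Results for GF-k-CEN. The lower bounds assume ETH.

### 1.2 Other Related Work

[Kar *et al.*, 2026] obtain a subexponential dependence on $k$ in fixed Euclidean dimension, for a fixed number of colors and a multiplicative relaxation of fairness. For the different notion of pairwise fairness, [Vakilian, 2026] gives an exactly fair polynomial-time $O(\log k)$-approximation for k-median with any number of groups. Corollary 1 excludes an analogue for proportion bounds. An $n^{1-\varepsilon}$ hardness was known for pairwise fair k-median with overlapping groups [Bandyapadhyay *et al.*, 2024]. Our groups are disjoint, and our bounds tolerate violations.

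We use several older ideas. Packing groups of variables into the digits of a few integers is standard for k-SUM [Pătraşcu and Williams, 2010]. Our intermediate problem is a form of simultaneous Diophantine approximation, whose hardness goes back to [Lagarias, 1985]. Decoding a Label Cover solution from a short integer vector follows [Arora *et al.*, 1997]. Integer programs with few integer variables were applied to fair assignment by [Bandyapadhyay *et al.*, 2021] and [Boehmer and Koana, 2022].

## 2 Preliminaries

Write $[m]=\{1,\dots,m\}$. For a real $y$, let $\{y\}$ be its fractional part and $\|y\|$ its distance to the nearest integer. For a vector $t$, write $t(I)=\sum_{i\in I}t_i$.

**Definition 1** (the GF-k-CEN problem). *The input is a set $C$ of $n$ points in a metric space, a partition of $C$ into colors $C_1,\dots,C_m$, rationals $0\le\alpha_h\le\beta_h\le1$, and an integer $k$. A solution is a set $S\subseteq C$ of at most $k$ centers and a map $\phi:C\to S$. Its cost is $\max_v d(v,\phi(v))$. It has violation $\lambda$ if every cluster $O=\phi^{-1}(s)$ and every color $h$ satisfy*
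$$\alpha_h|O|-\lambda\le|O\cap C_h|\le\beta_h|O|+\lambda .$$
*It is fair if it has violation 0. The least cost of a fair solution is denoted $\tau_f$.*

This is the measure of violation of [Bera *et al.*, 2019]. The "violation by one" of [Bercea *et al.*, 2019; Wu *et al.*, 2026] rounds both the color counts and the cluster sizes of a fractional solution, which guarantees $\lambda<2$ in this measure. The k-median and k-means problems use the sum of distances and of squared distances as the cost.

Our instances place many points at the same location. All our gaps survive a sufficiently small perturbation that makes the points distinct. An algorithm may behave arbitrarily on infeasible instances, since a reduction can limit its time and check its output.

We use ETH in the following standard form, which follows from sparsification [Impagliazzo *et al.*, 2001]. For some $\varepsilon_0>0$, no $O(2^{\varepsilon_0V})$-time algorithm decides satisfiability of CNF formulas with $V$ variables in which each clause has at most three variables, all distinct, and each variable occurs at most three times. All formulas below have this form.

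A *Label Cover* instance is a bipartite graph with a set of labels for each vertex. Each edge $(u,v)$, with $u$ on the left, has a map $\pi_{uv}$ from the labels of $u$ to those of $v$. A labeling satisfies the edge if $\pi_{uv}$ sends the label of $u$ to the label of $v$. The *value* is the largest fraction of edges that one labeling satisfies.

**Theorem 4** ([Bafna *et al.*, 2025], Theorem 1.2). *For every $\delta>0$ there are a constant $c_0$ and a polynomial-time reduction from 3-SAT instances of size $V$ to Label Cover instances of size at most $V(\log V)^{c_0}$ with $O_\delta(1)$ labels per vertex. Satisfiable instances get value 1, and unsatisfiable ones get value at most $\delta$.*

We call the intended locations of the centers *sites*. Consider a tree of maximum degree at most three on a set of sites, with adjacent sites at distance 2. Let $F\ge1$ and $\nu_i\ge3F$ be integers. To *spread a color with amounts $\nu_i$ and slack $F$* means to put $2F$ points of that color at the midpoint of each edge, and $\nu_i-F\deg(i)$ points at site $i$.

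**Lemma 1.** *Let $x_i$ be integers with $\sum x_i=\sum\nu_i$ and $\sum|x_i-\nu_i|\le F$. Then each midpoint point can be assigned to an end of its edge so that site $i$ has $x_i$ points in total.*

*Proof.* Splitting every midpoint evenly gives site $i$ exactly $\nu_i$ points. Across each edge, now shift the sum of $\nu_i-x_i$ over one side of that edge. This sum has absolute value at most $F$, so the midpoint has enough points. □

**Lemma 2.** *If $\xi\le1/4$ and $\|wy\|<\xi$ for all $w\in[W]$, then $\|y\|<\xi/W$.*

*Proof.* We show $w\|y\|<\xi$ by induction on $w$. The hypothesis for $w-1$ gives $w\|y\|<2\xi\le1/2$. Hence $w\|y\|=\|wy\|<\xi$. □

## 3 An Overview of Our Reductions

Suppose that the points of color $h$ can reach only the clusters in a set $I$, whose sizes are $T_i$. A solution with violation $\lambda$ must satisfy
$$\sum_{i\in I}\lfloor\beta_hT_i+\lambda\rfloor\ge|C_h|.$$
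For $\lambda\ge1$, this follows from the linear inequality $\beta_hT(I)\ge|C_h|$. For $\lambda<1$, a cluster with $0<\{\beta_hT_i\}<1-\lambda$ still wastes a fraction of a point. If many clusters are forced to have the same size, they waste a whole point together.

One color can therefore forbid a short arc of values of $ax$ modulo 1, where $x$ is a number encoded by a cluster size. Using one color for each of many multiples of $a$ forces $ax$ to be close to a rational with bounded denominator. With $a$ a negative power of a large base, this lets us constrain individual digits of $x$. A cluster size thus stores $\Theta(\log n)$ variables.

The bounded denominators are the main obstacle. For instance,
$$\left\lfloor\frac{u+v}{2}+\frac12\right\rfloor\ge\frac{\lfloor u\rfloor+\lfloor v\rfloor}{2}.$$
So for $\lambda\ge1/2$, the average of two fair size vectors passes every such test. We can then decode only a short list of values for each variable. This is why we start from Label Cover with small soundness.

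On the line we also use lower bounds on proportions. For $\lambda<1/4$, they constrain the digits of each cluster separately, however many clusters there are. We can then insert long chains of neutral clusters to amplify the gap.

## 4 Parameterized Lower Bounds

### 4.1 From Rounding Inequalities to Clusterings

The *ladder* has $k=2K$ sites: a bottom row $(2i,0)$ and a top row $(2i,2)$, for $i\in[K]$. Sites at distance 2 are adjacent. A *rule* $(I,a,b)$ consists of a nonempty connected set $I$ of sites, a rational $a>0$ and an integer $b$. A vector $t\in\mathbb R^k$ satisfies it *with offset $o$* if
$$\sum_{i\in I}\lfloor at_i+o\rfloor\ge b .$$

**Lemma 3.** *Fix $0\le\lambda<1$ and a rational $0<\theta\le1/4$. Consider $m_0\ge1$ rules whose numbers $a$ have a common denominator $A_0$. Let $X$ be an integer that bounds $A_0$ and all $a$ and $|b|$. In time $\mathrm{poly}(k,m_0,X)$ one can construct a GF-k-CEN instance in the plane, with all $\alpha_h=0$, such that:*

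*(a) If an integer vector $t$ with sum zero and $|t_i|\le X$ satisfies all rules with offset $\theta$, then $\tau_f\le1$.*

*(b) If some solution has cost below $\sqrt2$ and violation $\lambda$, then a real vector with sum zero satisfies all rules with offset $\lambda+3\theta$.*

*Proof.* Put
$$U=8m_0X,\qquad F=12m_0kX^2,\qquad B=8kUA_0F,\qquad P=\frac B2-\frac B{8k}.$$
Give each site a *pendant* location: $(2i,-1)$ for a bottom site and $(2i,3)$ for a top site. There are three kinds of colors.

- Each site has a *private color* with upper bound $1/2$. One of its points is at the pendant, and $P-1$ are at the site.
- Each rule $(I,a,b)$ has a color with upper bound $\beta=a/U+2\theta/B$. Spread it with slack $F$ on a spanning tree of $I$. The amount is $aB/U+b$ at one root site and $aB/U$ at the others. These amounts are integers and are at least $8kF-X\ge3F$.
- A *filler color* has upper bound 1. Spread it with slack $F$ on a spanning tree of the ladder, with amounts that bring the total amount of each site, including $P$, to $B$. These amounts are at least $B/2-B/8-m_0X\ge3F$.

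Thus $n=kB$. For a cluster of size $T_i=B+Ut_i$ and a rule color, we have
$$\beta T_i=aB/U+at_i+2\theta T_i/B. \tag{1}$$

(a) Open a center at each site, with target size $T_i=B+Ut_i$. Since $UX\le B/(4k)$, we have $T_i\ge2P\ge B/2$. So each site can take its private color.

For a rule color, give each non-root site of $I$ exactly $aB/U+\lfloor at_i+\theta\rfloor$ points, and give the root the rest. By the rule, the root receives at most the same expression evaluated at the root. By (1), all these counts respect the upper bound. They differ from the amounts by at most $4kX^2$ in total.

Complete each cluster to size $T_i$ with filler. The filler counts have the correct sum, and differ from the amounts by at most $kUX+4m_0kX^2=F$ in total. Lemma 1 realizes all counts with cost 1.

(b) The only occupied locations at distance below $\sqrt2$ from a pendant are the pendant and its site. These $k$ pairs are disjoint, so each contains exactly one center. Index the clusters by the sites. A point at a site belongs to the cluster of that site. A point at a midpoint belongs to the cluster of one end of its edge. Hence the color of a rule $(I,a,b)$ lies entirely in the clusters of $I$.

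Let $T_i$ be the cluster sizes. The private colors give $T_i\ge2P-2\ge B-B/(2k)$. The sizes sum to $kB$, so $T_i\le3B/2$. Put $t_i=(T_i-B)/U$; these numbers sum to zero. By (1), cluster $i$ holds at most $aB/U+\lfloor at_i+\lambda+3\theta\rfloor$ points of the rule color. That color has $|I|aB/U+b$ points, so the rule holds. □

### 4.2 Enforcing Diophantine Constraints

A *Diophantine system* has variables $x_1,\dots,x_q$, an integer $R\ge2$, and constraints
$$\|a\,x(G)\|\le\eta,$$
where $G\subseteq[q]$ has one or two elements, and $a\in(0,1)$ and $\eta>0$ are rational. Its *magnitude* is the maximum of $q$, $R$, the number of constraints, the least common denominator of the numbers $a$, and the numbers $1/\eta$.

**Lemma 4.** *For every $0\le\lambda<1$ there are constants $\eta^*>0$, $\Delta\in\mathbb N$ and $\kappa\ge\Delta$ with the following property. A Diophantine system with all $\eta\le\eta^*$ can be transformed, in time polynomial in its magnitude, into a GF-k-CEN instance in the plane with $k=\Theta(q^2)$ and all $\alpha_h=0$, such that:*

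*(a) If integers $x_g\in[R,2R]$ satisfy the system, then $\tau_f\le1$.*

*(b) If some solution has cost below $\sqrt2$ and violation $\lambda$, then there are reals $x_g\in[R/2,3R]$ with $\|\Delta a\,x(G)\|\le\kappa\eta$ for every constraint.*

*For $\lambda<1/2$, one can take $\Delta=1$ and $\kappa=4/3$.*

*Proof.* Choose an integer $c$ with $\lambda+20/c\le1$. If $\lambda<1/2$, also require $\lambda+14/c\le1/2$. Put $\theta=4/c$ and $\eta^*=1/(4c)$. For each constraint let $W=\lfloor\theta/\eta\rfloor$. Since $\theta/\eta\ge16$,
$$W\ge\frac{15}{16}\cdot\frac\theta\eta=\frac{15}{4c\eta}. \tag{2}$$

**Sites.** Each site has an *intended value*. Bottom sites have intended value 0. The top row consists of:

- for each $g$, two *base sites*, with values $x_g$ and $-x_g$;
- for each form $\ell=\pm x(G)$ with $|G|\in\{1,2\}$, a set $Z_\ell$ of $c$ *copies* with value $\ell$ and one further site with value $-c\ell$.

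The following sets are called *balanced*: the two base sites of a variable; each $Z_\ell$; and each single copy of $\pm x(G)$ together with the base sites $\mp x_g$, $g\in G$. The intended values sum to zero on every balanced set and on the top row.

**Rules.** Let $W_{\max}$ be the largest $W$, and let $A=2ck^2W_{\max}$. Apply Lemma 3, with $X\ge4cR$, to the following rules.

1. $(I,A,0)$, where $I$ is a single bottom site, the top row, a balanced set together with the bottom row, or the complement of a balanced set.
2. $(\{i\},1,R)$ for each base site $i$ with value $x_g$, and $(\{i\},1,-2R)$ for each base site $i$ with value $-x_g$.
3. $(Z_\ell\cup\text{bottom row},\,wa,\,-4)$ for each constraint, both signs of $\ell=\pm x(G)$, and each $w\in[W]$.

All these sets are connected.

(a) Give every site its intended value. Rules 1 and 2 clearly hold. For rule 3, write $wa\ell=u+y'$ with $u\in\mathbb Z$ and $|y'|\le W\eta\le\theta$. With offset $\theta$, each copy contributes at least $u$, and each bottom site contributes 0. The remaining site contributes at least $-cu-4$. So the rule holds.

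(b) Lemma 3 gives a real vector $t$ with sum zero that satisfies the rules with offset $\lambda+12/c<1$. Define $x_g$ to be the value of $t$ at the base site for $x_g$.

*The vector $t$ is close to the intended values.* Put $e=k/A$. Rule 1 gives $t(I)\ge-e$ for each of its sets $I$. Applied to the top row, it shows that the bottom row has sum at most $e$. It follows that $|t_i|\le ke$ at each bottom site, and that $-2e\le t(Z)\le e$ for each balanced set $Z$.

The deviation from the intended value is therefore at most $2e$ at a base site, $6e$ at a copy, and $(6c+2)e$ at the last site of $Z_\ell$. Since $k\ge4(c+1)$, every deviation is at most $2ke=1/(cW_{\max})$. Rule 2 now gives $R-1\le x_g\le2R+2$, so $x_g\in[R/2,3R]$.

*An arc is forbidden.* Let
$$\mathcal J=[\,5/c,\ 1-\lambda-14/c\,]\supseteq[5/c,6/c].$$
Suppose that $wa\ell=u+y'$ in some rule of type 3, with $u\in\mathbb Z$ and $y'\in\mathcal J$. Each $wat_i$ is within $1/c$ of $wa$ times the intended value. So each copy contributes at most $\lfloor u+y'+\lambda+13/c\rfloor=u$, and each bottom site contributes at most 0. The remaining site contributes at most $\lfloor-cu-5+\lambda+13/c\rfloor=-cu-5$. The total is at most $-5$, contradicting the rule. Thus, for each constraint, $y=a\,x(G)$ satisfies
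$$\{wy\}\notin\mathcal J\quad\text{and}\quad\{-wy\}\notin\mathcal J\qquad\text{for all }w\in[W]. \tag{3}$$

*The case $\lambda<1/2$.* Here $\mathcal J\supseteq[5/c,1/2]$, so (3) gives $\|wy\|<5/c\le1/4$ for all $w\in[W]$. Lemma 2 and (2) give $\|y\|<5/(cW)\le4\eta/3$.

*The general case.* By Dirichlet's approximation theorem, some $v\in[c]$ has $\zeta:=\|vy\|<1/c$. Suppose $\zeta>0$, and let $l=\lceil5/(c\zeta)\rceil$. Then $l\zeta\in[5/c,6/c]$, and $l\zeta$ equals $\{lvy\}$ or $\{-lvy\}$. By (3), $W<lv\le6/\zeta$. With (2), this gives $\zeta\le2c\eta$, which also holds when $\zeta=0$. Take $\Delta=c!$ and $\kappa=2c\Delta$. Since $v$ divides $\Delta$, we have $\|\Delta y\|\le\Delta\zeta\le\kappa\eta$. □

### 4.3 The Violation Threshold in the Plane

Let $\Lambda=\lfloor5\kappa/4+1/16\rfloor$. This constant depends only on $\lambda$, and it equals 1 when $\lambda<1/2$.

**Lemma 5.** *Given an integer $p\ge1$ and a Label Cover instance of size $N$ with $O(1)$ labels per vertex, one can construct in time $2^{O(N/p)}\mathrm{poly}(N,p)$ a GF-k-CEN instance in the plane with $k=\Theta(p^2)$ and all $\alpha_h=0$, such that:*

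*(a) If the value is 1, then $\tau_f\le1$.*

*(b) If some solution has cost below $\sqrt2$ and violation $\lambda$, then the value is at least $1/\Lambda^2$.*

*Proof.* Let each vertex have fewer than $\sigma$ labels. Choose a constant integer $M\ge\max(64\sigma\kappa,\,2/\eta^*)$, and put
$$\eta_0=4\sigma/M^2,\qquad\eta_1=5/(4M).$$
Split each side of the graph into $p$ groups of at most $\lceil N/p\rceil$ vertices. Introduce a variable $x_g$ for each of the $2p$ groups.

Let $r=\sigma\lceil N/p\rceil$. We use digit positions $0,\dots,2r+1$ in base $M$, write $*$ for position $2r+1$, and put $R=M^{2r+1}$. Within each group, give every pair (vertex, label) its own position. Left groups use positions in $[1,r]$, and right groups use positions in $[r+1,2r]$.

A labeling is encoded as $x_g=\sum_sz_{g,s}M^s\in[R,2R]$. Here $z_{g,s}=1$ at $*$ and at the positions of the labels chosen in group $g$, and $z_{g,s}=0$ elsewhere. For a set $G$ of groups, let $z_G=\sum_{g\in G}z_g$. A labeling that satisfies all edges passes the following tests.

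- **T1.** $|z_{g,s}|\le1$ for all $g$ and $s$. Also, $z_{g,s}=0$ if $s\ne*$ and $s$ belongs to no vertex of $g$.
- **T2.** For each vertex $v$ of $g$, every signed sum of $z_g$ over the positions of $v$ has absolute value at most 1.
- **T3.** For each vertex $v$ of $g$, the sum of $z_g$ over the positions of $v$ equals $z_{g,*}$.
- **T4.** Let $(u,v)$ be an edge, let $G$ consist of the groups of $u$ and $v$, and let $l$ be a label of $v$. The sum of $z_G$ over the positions of the labels in $\pi_{uv}^{-1}(l)$ equals the entry of $z_G$ at the position of $(v,l)$.

Each test has the form $|w\cdot z_G|\le h$, where $h\in\{0,1\}$ and $w$ is a nonzero $\{0,\pm1\}$-vector with at most $\sigma$ nonzero entries. Represent it by the constraint
$$\|a\,x(G)\|\le\eta_h,\qquad a=\Big|\sum_sw_sM^{-s-1}\Big|\in(0,1).$$
This system has magnitude $2^{O(N/p)}\mathrm{poly}(N,p)$. Apply Lemma 4 to it.

(a) The digits of $x(G)$ are at most 2. So, modulo 1, $x(G)/M^{s+1}$ is within $4/M^2$ of $z_{G,s}/M$. Hence $\|a\,x(G)\|\le h/M+4\sigma/M^2\le\eta_h$.

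(b) Take the reals $x_g$ given by Lemma 4. Let $y_{g,s}\in(-1/2,1/2]$ be congruent to $\Delta x_g/M^{s+1}$ modulo 1. The constraints for T1 give $|y_{g,s}|\le2\kappa/M$. For $s\ge1$, define
$$z_{g,s}=My_{g,s}-y_{g,s-1}.$$
This is an integer, and it is within $2\kappa/M$ of $My_{g,s}$.

Consider a test that does not involve position 0, and put $Y=\sum_{g\in G}\sum_sw_sy_{g,s}$. Then $|Y|\le4\sigma\kappa/M\le1/16$, and $Y\equiv\pm\Delta a\,x(G)\pmod1$. So $|Y|\le\kappa\eta_h$, and
$$|w\cdot z_G|\le M|Y|+4\sigma\kappa/M\le M\kappa\eta_h+1/16 .$$
The left side is an integer. For $h=0$ the bound is at most $1/8$, so the test holds exactly. For $h=1$ we get $|w\cdot z_G|\le\Lambda$.

Next, $\Delta x_g/(MR)$ lies in $[\Delta/(2M),3\Delta/M]\subset(0,1/2)$, so it equals $y_{g,*}$. Thus $z_{g,*}\ge1/2-2\kappa/M>0$.

For a vertex $v$ of $g$, list the labels at whose positions $z_g$ is nonzero. By T3 the list is nonempty, and by T2 it has at most $\Lambda$ labels. For an edge $(u,v)$, T1 shows that the digits of the group of $u$ vanish on the positions of $v$, and conversely. So T4 shows that every listed label of $v$ has a listed preimage at $u$. Choosing labels independently and uniformly from the lists satisfies each edge with probability at least $1/\Lambda^2$. □

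*Proof of Theorem 1.* Apply Theorem 4 with $\delta=1/(2\Lambda^2)$, and then Lemma 5 with $p=\lceil(\log V)^{c_0+1}\rceil$. A $(\rho,\lambda)$-approximation returns a solution with violation $\lambda$ and cost below $\sqrt2$ exactly when the formula is satisfiable.

The construction time and $n$ are $2^{O(V/\log V)}$, and $k=O((\log V)^{2c_0+2})$. For $\gamma=1/(2c_0+3)$ we have $k^\gamma=o(\log V)$. Hence $2^{2^{k^\gamma}}n^{O(1)}=2^{o(V)}$, contradicting ETH.

If $\lambda<1/2$, then $\Lambda=1$ and Theorem 4 is not needed. Use the clause–variable incidence graph. Label clauses by their satisfying assignments and variables by truth values. This instance has size $O(V)$, and it has value 1 exactly when the formula is satisfiable. For constant $p$, the number $k=\Theta(p^2)$ is constant and $n=2^{O(V/p)}\mathrm{poly}(V)$. For $p$ large enough, running time $f(k)n^{o(\sqrt k)}$ then decides the formula in time $O(2^{\varepsilon_0V})$. □

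### 4.4 Large Ratios on the Line

Fix $\lambda<1/4$ and a multiple $M\ge64$ of 4 with $\lambda+3/M<1/4$. Fix $k$ and $\rho$ with $j=\lfloor k/(8\rho)\rfloor\ge7$, and take a formula with $V$ variables.

**Rows and columns.** Each variable shares a clause with at most six others. Partition the variables greedily into seven classes, none containing two variables of one clause. Cut the classes into $J\le j+7\le2j$ *rows* of at most $\lceil V/j\rceil$ variables.

Each clause shares a row with at most $9\lceil V/j\rceil$ others. So the clauses can be placed greedily in *columns* $0,\dots,r-1$, with $r=O(\lceil V/j\rceil)$, such that clauses in one column share no row. Each pair (row, column) then contains at most one literal occurrence.

We use $L=r+J$ digit positions in base $M$. They are the columns, followed by a *type position* $p_i=r+i-1$ for each row $i$. The following sets of positions are *forbidden*:

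- any two type positions;
- $\{p_i,s,s'\}$, if a variable of row $i$ occurs positively in column $s$ and negatively in column $s'$.

The *clause set* of a clause consists of its column and the type positions of its rows.

**Sites and sizes.** The sites are $2,4,\dots,2k$. Choose $2J$ *heavy* sites at pairwise distance at least $2(\rho+1)$, two for each row. This is possible because $2J(\rho+1)\le8j\rho\le k$.

Let $H$ and $b$ be multiples of $M^L$, specified below. A table $(y_{is})\in\{0,1\}^{J\times r}$ gives the two heavy sites of row $i$ the values
$$b+M^{p_i}+\sum_{s<r}y_{is}M^s\qquad\text{and}\qquad b+\sum_{s<r}(1-y_{is})M^s .$$
All other sites have value $H$. A site with value $t$ is intended to have a cluster of size $Ut$, and we put $B=Ub$. For $0\le s\le L$, the sum $N_s$ of $\lfloor t/M^s\rfloor$ over all sites does not depend on the table.

**Colors.** Each color in Table 2 has upper bound $a/U$. A clause color has lower bound 0, and the others have lower bound $a/U-\omega/B$.

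| Kind | One color for each | $a$ | $\omega$ | Quota $Q(t)$ |
|---|---|---|---|---|
| Alignment | $w\in[M]$ | $w$ | $0$ | $wt$ |
| Digit | $0\le s<L$, $w\in[M/2]$ | $w/M^{s+1}$ | $\frac{w+1}M$ | $w\lfloor t/M^{s+1}\rfloor$ |
| Exclusion | forbidden set $E$ | $\frac14\sum_{s\in E}M^{-s}$ | $\frac{\lvert E\rvert-1}4+\frac1M$ | $\frac M4\sum_{s\in E}\lfloor t/M^{s+1}\rfloor$ |
| Clause | clause set $E$ | $\frac12\sum_{s\in E}M^{-s}$ | none | $\frac M2\sum_{s\in E}\lfloor t/M^{s+1}\rfloor$ |

Table 2: Colors of the instance on the line.

Let $m_0$ be the number of these colors. Put
$$U=2m_0M,\qquad F=4m_0kM^{L+1},\qquad H=3FM^L,$$
and let $b$ be a positive multiple of $H$. All proportion bounds then lie in $[0,1]$.

Let $t^0$ denote the value of a site under the all-zero table. Spread each color along the path of sites with slack $F$ and amounts $Q(t^0)\ge3F$. For each clause color, add 1 to the amount of the first site. Finally, spread a filler color with bounds $[0,1]$ and slack $F$, bringing the total amount of each site to $Ut^0$. Since $Q(t)\le Mt$, the filler amounts are at least $3F$.

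Let $\Gamma$ be $UM^L$ plus the number of points not located at heavy sites. It is independent of $b$, and every heavy site holds at most $B+UM^L$ points. Thus *a set of points that meets at most one heavy site has size at most $B+\Gamma$*. We require $B\ge2M\Gamma$. For the least such $B$, both $\Gamma$ and $n$ are $2^{O(L)}\mathrm{poly}(k,V)$.

**Lemma 6.** *(a) If the formula is satisfiable, there is a fair solution centered at the sites in which only midpoint points move, each by distance 1.*

*(b) If the points can be partitioned, with violation $\lambda$, into any number of clusters of size at most $(1+1/M)B$, then the formula is satisfiable.*

*Proof.* Write $z_s$ for digit $s$ of an integer $t\ge0$. If the digits below position $s$ are in $\{0,1\}$, then
$$t/M^s=M\lfloor t/M^{s+1}\rfloor+z_s+e_s,\qquad0\le e_s<1/(M-1). \tag{4}$$
Suppose all $L$ low digits are in $\{0,1\}$. For the four kinds of colors, $at-Q(t)$ then equals, respectively,
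$$0,\qquad\frac{w(z_s+e_s)}M,\qquad\frac{z(E)+e(E)}4,\qquad\frac{z(E)+e(E)}2. \tag{5}$$

(a) Fix a satisfying assignment. Set $y_{is}=1$ exactly when row $i$ and column $s$ contain a true literal. No site value has digit 1 throughout a forbidden set.

Give a site with value $t$ a cluster of size $Ut$, with $Q(t)$ points of each color in Table 2. At a non-heavy site, $Q(t)=at$, so all bounds hold. At a heavy site, (5) gives $at-Q(t)\ge0$ for all colors, and $at-Q(t)\le\omega$ for the first three kinds. Since $Ut\ge B$, all bounds hold there too.

Give the extra point of each clause color to the first heavy site of a row that contains a true literal of the clause. There $z(E)=2$, so $Q(t)+1\le at$. Complete the clusters with filler.

The color totals are correct because the sums $N_s$ do not depend on the table. For each color in Table 2, the counts differ from the amounts by at most $kM^{L+1}+2$ in total. For the filler they differ by at most $kUM^L+m_0(kM^{L+1}+2)\le F$. Lemma 1 applies.

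(b) Consider one cluster, of size $T$. The alignment colors give $\|wT/U\|\le\lambda<1/4$ for all $w\in[M]$. By Lemma 2, $T/U$ is within $1/M$ of an integer $t\ge0$. Put $\lambda'=\lambda+2/M<1/4-1/M$. For a color with $a\le1$, its count $x$ in the cluster satisfies
$$at-\omega-\lambda'\le x\le at+\lambda', \tag{6}$$
where the left inequality is omitted for clause colors. Since $x$ is an integer, digit and exclusion colors satisfy
$$\{at\}\notin(\omega+\lambda',\,1-\lambda'). \tag{7}$$

*The low digits of $t$ are 0 or 1.* Otherwise, let $s<L$ be the lowest position with a digit $d\ge2$. Put $u=\min(d,M+1-d)\in[2,M/2]$ and $w=\lceil M/(3(u-1))\rceil\le M/2$. Then
$$M/3+w\le wu\le2M/3+2 .$$
The upper bound is clear if $w=1$. For $w\ge2$, it follows from $wu\le2(w-1)(u-1)+2$ and $(w-1)(u-1)<M/3$.

The residue of $wd$ modulo $M$ is $wu$ or $M+w-wu$. In both cases it lies in $[M/3+w-2,\,2M/3+2]$. By (4), the digit color for $s$ and $w$ has
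$$\frac13+\frac{w-2}M\le\{at\}\le\frac23+\frac3M .$$
Since $M\ge64$ and $\lambda'<1/4$, this contradicts (7).

*No forbidden set has all its digits equal to 1.* If $z(E)=|E|$, then (5) gives $\{at\}\in[\,|E|/4,\ |E|/4+1/M\,]$ for the exclusion color of $E$. This also contradicts (7). In particular, each cluster has at most one type digit equal to 1.

*Each type occurs in exactly one cluster.* For $0\le s\le L$, take the alignment or digit color with $w=1$ and $a=M^{-s}$. By (5) and (6), the cluster contains exactly $\lfloor t/M^s\rfloor$ points of this color. So the sum of $\lfloor t/M^s\rfloor$ over all clusters is $N_s$. The sum of digit $s<L$ over all clusters is therefore $N_s-MN_{s+1}$, which equals 1 at a type position.

*Decoding.* Fix a clause, with clause set $E$. By the previous paragraph, its color has one more point than the sum of $Q(t)$ over the clusters. By (5) and (6), a cluster holds at most $Q(t)+\lfloor z(E)/2\rfloor$ of these points. So some cluster has $z(E)\ge2$. It has digit 1 in the column of the clause and at the type position of one row of the clause. Select the literal of the clause in that row.

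If two opposite literals were selected, they would lie in the same row. The unique cluster of that type would then have digit 1 throughout a forbidden set. So the selected literals are consistent, and they satisfy every clause. □

*Proof of Theorem 3(ii).* If the formula is satisfiable, then $\tau_f\le1$. A cluster of radius at most $\rho$ meets at most one heavy site, so its size is at most $B+\Gamma\le(1+1/M)B$. By Lemma 6, a $(\rho,\lambda)$-approximation decides satisfiability.

For fixed $k$, the construction time and $n$ are at most $2^{c_1V/j}\mathrm{poly}(V)$, where $c_1$ depends only on $\lambda$. Also $1/\mu\le k/\rho\le16j$. The total time is thus $2^{16\mu c_1V}\mathrm{poly}(V)$, contradicting ETH for small $\mu$.

Finally, suppose an algorithm has ratio $\rho(k)=o(k)$ and time $f(k)n^{c_2}$. Fixing a $k$ with $\mu k/\lceil\rho(k)\rceil\ge\max(1,c_2)$ contradicts the bound just proved. □

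*Proof of Corollary 1.* Use the construction with $\rho=1$ and the least admissible $B\ge(4kM\Gamma)^{1/\varepsilon}$. Then $B<n\le2kB$. If the formula is satisfiable, the fair optimum is at most $\Gamma$ for both objectives.

Otherwise, by Lemma 6, every solution with violation $\lambda$ has a cluster with more than $B+B/M$ points. At most $B+\Gamma$ of them lie at the location of the center, and the others are at distance at least 1. The cost is therefore at least
$$B/(2M)\ge n/(4kM)>n^{1-\varepsilon}\Gamma .$$
For fixed $k$ we have $n=2^{O(V/(\varepsilon k))}\mathrm{poly}(V)$. An FPT algorithm with $k$ a large constant would thus contradict ETH. □

## 5 Matching Algorithms

*Proof of Theorem 2.* By [Wu *et al.*, 2026, Theorem 3 and Lemma 2], in doubling dimension $D$ one can compute in polynomial time a set of $k(4/\varepsilon)^D$ candidates with the following property. Some set $S$ of at most $k$ candidates supports a fair assignment of cost at most $(1+\varepsilon)\tau_f$.

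Enumerate $S$ and a radius $\tau$ among the pairwise distances. Consider the program
$$\sum_{i\in S}x_{iv}=1,\qquad\sum_{v\in C}x_{iv}=T_i,\qquad\alpha_hT_i\le\sum_{v\in C_h}x_{iv}\le\beta_hT_i .$$
The variables $x_{iv}\ge0$ are real and vanish when $d(i,v)>\tau$. Only the sizes $T_i$ must be integers. A mixed integer program with $k$ integer variables is solvable in time $k^{O(k)}$ times a polynomial in its length [Lenstra, 1983; Kannan, 1987; Frank and Tardos, 1987]. Take a feasible program with the least $\tau$. Then $\tau\le(1+\varepsilon)\tau_f$.

As in [Bercea *et al.*, 2019], view $x$ as a flow from the points, through nodes $(i,h)$, to centers $i$ with demands $T_i$. Restrict the flow through $(i,h)$ to lie between the floor and the ceiling of $\sum_{v\in C_h}x_{iv}$. All bounds and demands are integers, so an integral flow exists and can be found in polynomial time. It preserves each cluster size and changes each color count by less than 1. □

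*Proof of Theorem 3(i).* Suppose first that $\tau=\tau_f$ is known. Join two points if their distance is at most $\tau$. Each optimal cluster lies, with its center, in one component of this graph.

Consider a component with $k'$ nonempty optimal clusters. Join their centers when they are at distance at most $3\tau$. This second graph is connected, because adjacent points have centers within distance $3\tau$.

Let $r=\lfloor(\rho-1)/6\rfloor$, so $r+1\ge\rho/6$. Choose a maximal set of centers at pairwise graph distance greater than $2r$. Their graph balls of radius $r$ are disjoint, and each contains at least $\min(k',r+1)$ centers. So at most $\max(1,6k'/\rho)$ centers are chosen. Move each cluster, as a whole, to a chosen center within graph distance $2r$. Unions of disjoint fair clusters are fair, and the cost is at most $(6r+1)\tau\le\rho\tau$.

In each component, the algorithm enumerates at most $6k/\rho$ centers and their cluster sizes $T_i$. For given sizes, the count of color $h$ in cluster $i$ must lie between $\lceil\alpha_hT_i\rceil$ and $\lfloor\beta_hT_i\rfloor$. One flow computation therefore finds a fair assignment of cost at most $\rho\tau$, if one exists. Keep a solution with the fewest centers. It uses at most $k'$ centers, so the total is at most $k$.

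Try all distances $\tau$ in increasing order, and return the first solution with at most $k$ centers. The running time is $n^{O(k/\rho)}$. □

## 6 Conclusions

Under ETH, violation 1 is exactly what an approximation scheme with running time $2^{\mathrm{poly}(k,1/\varepsilon)}n^{O(1)}$ requires for GF-k-CEN in doubling metrics. Below violation $1/4$, no FPT algorithm achieves ratio $o(k)$, even on the line.

Two questions remain. First, for $1/2\le\lambda<1$ we exclude dependence on $k$ up to $2^{2^{k^\gamma}}$, but not every function $f(k)$. Lemma 5 would exclude every $f$ if Label Cover with constant alphabet and arbitrarily small constant soundness requires time $2^{\Omega(N)}$. Second, for $1/4\le\lambda<1$ we do not know whether some larger constant ratio is attainable in FPT$(k)$ time.
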